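# The Width of a Set2Graph Task Is Its Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs and hypergraphs are commonly predicted from sets by embedding every element and decoding each edge from the embeddings of its endpoints. Such Set2Graph models are universal when the embeddings are wide enough. This leaves two questions: (i) how wide must they be for a given task, and (ii) how much width is lost by requiring them to be continuous and permutation equivariant?

This paper answers both for sets of distinct points in $\mathbb R^d$. Define the *density* $\rho$ of a target as the largest number of degrees of freedom per node in any of its induced subgraphs. For every smooth or semialgebraic target, the optimal width lies between $\rho$ and $2\lceil\rho\rceil+3d+4$. The factor $2$ and a term linear in $d$ are both necessary. The formula does not depend on the set size, the edge arity or the output dimension, and it extends to higher-order embeddings. The proof rests on a distributed form of the Menger–Nöbeling embedding theorem. As applications, clustering, planar Delaunay triangulation and 3D convex hulls need a width independent of the set size $n$, whereas convex hulls in $\mathbb R^d$ need width $\Theta(n^{1-1/\lfloor d/2\rfloor})$.

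## 1 Introduction

We study functions that assign a weighted graph or hypergraph to a set of $n$ vectors in $\mathbb R^d$. Serviansky et al. [19] proposed to learn them with models $\psi\circ\beta\circ\phi$. An equivariant encoder $\phi$ gives each element a vector in $\mathbb R^w$, the layer $\beta$ concatenates the vectors along each edge, and an MLP $\psi$ decodes the result. They proved that these models are universal, so high-order equivariant layers can be avoided.

The saving depends on the width $w$, since everything known about an edge must pass through its endpoints. In the general universality proof, every node carries a description of the entire set. The best general bound we know of in the literature follows the same route and gives $w=2nd+d+1$ [4]. Yet the particle partitioning model of [19] uses $w=5$.

The question is therefore: which property of a task determines the width it needs?

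There is a natural obstruction. The embeddings of a set $S$ of nodes consist of $w|S|$ numbers, and they determine the subgraph induced on $S$. That subgraph should therefore have at most $w|S|$ degrees of freedom. Sufficiency is much less clear. Each node belongs to exponentially many sets $S$, and one vector must serve all of them, continuously and equivariantly. For labels made of bits, the analogous sufficiency statement is the implicit graph conjecture, which is false [7].

In this paper we (i) prove that this obstruction determines the width of each individual task, up to an optimal factor $2$ and an additive $O(d)$; (ii) deduce that node coordinates which exist separately for each input can be replaced by a continuous equivariant encoder at the same cost; and (iii) determine the order of the width for the three tasks of [19] and for higher-dimensional versions of them.

| Task | Optimal width |
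|---|---|
| Partitioning a set in $\mathbb R^d$ | at most $3d+6$ |
| Delaunay edges in $\mathbb R^2$ | at most $16$ |
| Convex hull in $\mathbb R^3$ | at most $17$ |
| Delaunay edges in $\mathbb R^d$, fixed $d\ge4$ | $\Theta(\sqrt n)$ |
| Convex hull in $\mathbb R^d$, fixed $d$, embeddings of order $j\le\lfloor d/2\rfloor$ | $\Theta(n^{1-j/\lfloor d/2\rfloor})$ |

## 2 Previous work

**Width of set models.** DeepSets [27] is universal for equivariant set-to-set functions [17]. Higher-order encoders have also been used for set-to-graph prediction [10]. For invariant models, Wagstaff et al. [24] found the latent dimension needed for sets of scalars. Dym and Gortler [4] constructed separating invariants whose number is about twice the dimension of the input domain. Syed, Nambiar and Siegel [21] proved lower bounds for DeepSets and Janossy pooling using the Borsuk–Ulam theorem. These results concern the hardest target on a domain, whereas ours concerns each target separately. The cost of symmetry in parameters, a different resource, is studied in [2, 20].

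**Labeling schemes.** Kannan, Naor and Rudich [9] asked whether hereditary graph families with $2^{O(n\log n)}$ members on $n$ vertices have adjacency labels of $O(\log n)$ bits. Hatami and Hatami [7] showed that nearly $\sqrt n$ bits may be needed. Simple counting conditions also fail to characterize achievable rates in multilevel diversity coding [26]. Our density is modeled on the Nash-Williams formula for arboricity [14], with dimension in place of the number of edges.

**Other related methods.** Our lower bounds use standard Borsuk–Ulam arguments and are close to Abelson's rank bounds for real-valued communication [1]. The main contribution is the upper bound. Sharing the description of one space among several low-dimensional maps goes back to work on Hilbert's thirteenth problem [15]; here all subfamilies of the maps have their own requirements. We use Goodwillie's higher Blakers–Massey theorem [6], in an induction patterned on embedding calculus [25], and a selection argument of the type developed in [12, 22].

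## 3 Embedding hypergraphs from sets

**Sets and $k$-edges.** Let $\mathcal C\subset\mathbb R^{n\times d}$ consist of the matrices $X$ with pairwise distinct rows $x_1,\dots,x_n$. A permutation acts by $(\sigma X)_{\sigma(i)}=x_i$. Write $[n]_k$ for the $k$-tuples of distinct indices, called *edges*. A *target* is a continuous map
$$G=(G_e)_{e\in[n]_k},\qquad G_e:\Omega\to\mathbb R^{d_{\rm out}},\qquad G_{\sigma e}(\sigma X)=G_e(X),$$
on a nonempty permutation-invariant domain $\Omega\subseteq\mathcal C$. It is *tame* if it is semialgebraic, or if $\Omega$ is open and $G$ is $C^\infty$. Norms are maximum norms unless indicated.

**Models.** Fix an *order* $1\le j\le k$ and call the elements of $V=[n]_j$ *slots*. The slots of an edge $e$ are
$$V(e)=\{(e_{a_1},\dots,e_{a_j}):a\in[k]_j\},$$
listed in a fixed order of the tuples $a$. A model of order $j$ and width $w$ has the form
$$F_e(X)=\psi\big((\phi_v(X))_{v\in V(e)}\big),\qquad \phi_v(X)\in\mathbb R^w,\qquad \phi_{\sigma v}(\sigma X)=\phi_v(X),\tag{1}$$
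with $\phi$ and $\psi$ continuous. For $j=1$ the slots are the nodes, and (1) is the Set2Graph model, with $w$ the dimension called $d_1$ in [19].

**Width.** Let $w_j(G)$ be the least $w$ such that models (1) approximate $G$ arbitrarily well, uniformly on each compact $K\subseteq\Omega$. We may assume that $K$ is permutation invariant.

Requiring $\phi$ and $\psi$ to be neural networks does not change $w_j(G)$. First approximate $\psi$ by an MLP. Then approximate $\phi$ by a DeepSets network if $j=1$ [17], or by a set-to-$j$-edge network in general [19, Theorem 1]. Neither step changes $w$.

**Density.** For $S\subseteq V$, let $G_S=(G_e)_{V(e)\subseteq S}$ be the part of the target that is decoded from $S$. Define
$$\rho_j(G)=\max_{\emptyset\ne S\subseteq V}\frac{\dim G_S(\Omega)}{|S|}.$$
Here $\dim$ is covering dimension. On separable metric spaces it is monotone, subadditive under products, and at most the Hausdorff dimension. The dimension of a finite union of closed sets is the largest of their dimensions [8]. For smooth targets, $\dim G_S(\Omega)$ is the maximal rank of the Jacobian of $G_S$ (Section 4.1).

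## 4 Width of set-to-graph models

**Theorem 1.** *Every target satisfies $w_j(G)\le2\lceil\rho_j(G)\rceil+3jd+4$. Every tame target also satisfies $w_j(G)\ge\rho_j(G)$.*

A consequence is that continuity and equivariance cost little width.

**Theorem 2.** *Let $f:\mathbb R^{kr}\to\mathbb R^{d_{\rm out}}$ be locally Lipschitz or semialgebraic, and let $G$ be a target. Suppose that for each $X\in\Omega$ there exist $z_1,\dots,z_n\in\mathbb R^r$ with $G_e(X)=f(z_{e_1},\dots,z_{e_k})$ for all $e$. Then $w_1(G)\le2r+3d+4$.*

Indeed, $G_S(\Omega)$ lies in a locally Lipschitz or semialgebraic image of $\mathbb R^{r|S|}$, so $\rho_1(G)\le r$.

Nothing is assumed about how the $z_i$ depend on $X$. This matters because continuous choices of representatives often do not exist [5]. For example, if $G(X)$ is the off-diagonal part of a matrix of rank at most $r$, then width $4r+3d+4$ suffices. The SVD argument in [19] uses conditions on the spectrum and on signs to obtain continuous factors. Theorem 2 needs neither, because it may replace $f$ by another decoder.

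After proving the lower bound, we prove the upper bound in three steps: (i) we encode embeddings as tables of scores and show that valid tables have highly connected spaces of extensions; (ii) we choose tables continuously, by induction over the sets of slots; and (iii) we turn the tables into a model.

### 4.1 A simple proof of the lower bound

Let $r=\dim G_S(\Omega)\ge1$. We first find a continuous $\gamma:\mathbb S^{r-1}\to\Omega$ such that $G_S\circ\gamma$ is injective.

If $G$ is semialgebraic, then $G_S$ has a semialgebraic section over its image. By cell decomposition this section is continuous on some $r$-dimensional cell [23]. Restrict it to a sphere in that cell.

If $G$ is smooth, let $r'$ be the maximal rank of $DG_S$. The image has Hausdorff dimension at most $r'$ by Sard's theorem [16], and $G_S$ embeds some small $r'$-dimensional disc. Hence $r'=r$, and we take the boundary of this disc.

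Suppose now that $w|S|\le r-1$. For any model, the Borsuk–Ulam theorem gives $u$ with $\phi_v(\gamma(u))=\phi_v(\gamma(-u))$ for all $v\in S$. The model's error on the image of $\gamma$ is then at least
$$\tfrac12\min_u\|G_S(\gamma(u))-G_S(\gamma(-u))\|>0 .$$
This bound does not depend on the model, so $w_j(G)\ge r/|S|$. ∎

### 4.2 Distributed embeddings

Our main tool does not refer to graphs. Let a finite group $\Gamma$ act on a finite set $V$ and, by homeomorphisms, on a nonempty compact metric space $K$. For each nonempty $S\subseteq V$, let $\mu_S$ be a continuous pseudometric on $K$. It measures the differences that the members of $S$ must jointly detect. Let $Y_S$ be the compact metric space obtained by identifying points at $\mu_S$-distance zero.

**Theorem 3.** *Let $D_v\ge1$, $v\in V$, be integers that are constant on orbits. Assume that for all nonempty $T\subseteq S\subseteq V$ and all $\sigma\in\Gamma$:*

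1. *$\mu_T\le\mu_S$, and $\mu_{\sigma S}(\sigma X,\sigma X')=\mu_S(X,X')$.*
2. *If $\sigma S=S$ and $\sigma$ fixes a point of $Y_S$, then $\sigma$ acts trivially on both $Y_S$ and $S$.*
3. *$\dim Y_S\le1+\sum_{v\in S}(D_v-1)$.*

*Then for every $\delta>0$ there are continuous maps $h_v:K\to\mathbb R^{2D_v+2}$, each with image in a polyhedron of dimension $D_v+1$, such that $h_{\sigma v}(\sigma X)=h_v(X)$ and the following holds. Whenever $S\neq\emptyset$ and $h_v(X)=h_v(X')$ for all $v\in S$, there exist $M\in K$ and $\sigma,\sigma'\in\Gamma$ with*
$$\mu_S(X,\sigma M)<\delta,\qquad\mu_S(X',\sigma'M)<\delta.\tag{2}$$

For the trivial group, condition 2 is vacuous and (2) gives $\mu_S(X,X')<2\delta$. Thus every subfamily of the maps approximately determines its own quotient $Y_S$.

In particular, take a compact family of weighted graphs on $[n]$ whose restrictions to each $S$ have dimension at most $r|S|$, for an integer $r$. It has continuous vertex labels in $\mathbb R^{2r+4}$ from which each edge can be recovered to any prescribed accuracy. This is the implicit graph conjecture with dimension in place of bit length.

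The proof is in the supplementary material, and the idea is as follows. Fix finitely many prototype inputs. Each slot scores all prototypes, and a set of slots trusts the prototype that received its highest score. A slot therefore only needs to report its maximum and where it is attained. This takes about $D_v$ dimensions, provided at most $D_v+1$ prototypes tie. We construct the scores for small sets of slots first. The obstruction that is new at a set $S$ lies in degree about $\sum_{v\in S}D_v$ and depends only on $Y_S$, so condition 3 makes it vanish.

**From distributed embeddings to a model.** We now prove the upper bound in Theorem 1. Fix an invariant compact $K\subseteq\Omega$ and $\epsilon>0$. Choose $\delta>0$ such that $2\delta$ is smaller than $\epsilon$ and smaller than the distance between any two rows of any $X\in K$.

Take $\Gamma=S_n$. Let $N(S)$ be the set of indices that occur in slots of $S$, and put
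$$\mu_S(X,X')=\max\Big\{\max_{i\in N(S)}\|x_i-x_i'\|,\ \|G_S(X)-G_S(X')\|\Big\}.$$

Condition 1 is immediate. For condition 2, suppose $\mu_S(\sigma X,X)=0$. Since the rows of $X$ are distinct, $\sigma$ fixes $N(S)$ pointwise. It therefore fixes every slot of $S$ and every edge in $G_S$, and acts trivially on $Y_S$. Finally, $Y_S$ embeds in $\mathbb R^{d|N(S)|}\times G_S(K)$, so $\dim Y_S\le(jd+\rho_j(G))|S|$. Condition 3 thus holds with
$$D_v=D=\lceil\rho_j(G)\rceil+jd+1.$$

Take the maps $h_v$ of Theorem 3 and define
$$\phi_v(X)=(x_{v_1},\dots,x_{v_j},h_v(X)).$$
This encoder is equivariant, and its width is $jd+2D+2=2\lceil\rho_j(G)\rceil+3jd+4$.

Fix an edge $e$ and write $\Phi=(\phi_v)_{v\in V(e)}$. Suppose $\Phi(X)=\Phi(X')$, and apply (2) with $S=V(e)$. For each entry $i$ of $e$, the rows $(\sigma M)_i$ and $(\sigma'M)_i$ are both within $\delta$ of $x_i=x_i'$. They are therefore the same row of $M$. Hence $\sigma^{-1}e=\sigma'^{-1}e$, so $G_e(\sigma M)=G_e(\sigma'M)$, and (2) gives
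$$\|G_e(X)-G_e(X')\|<2\delta<\epsilon.$$

It follows that, for each $X\in K$, the complement of the compact set
$$\Phi\big(\{X'\in K:\|G_e(X')-G_e(X)\|\ge\epsilon\}\big)$$
is an open neighborhood $U_X$ of $\Phi(X)$. Take a finite partition of unity $(\lambda_a)$ on $\Phi(K)$ subordinate to sets $U_{X_a}$, and put $\psi=\sum_a\lambda_aG_e(X_a)$. Then $\|\psi\circ\Phi-G_e\|<\epsilon$ on $K$.

The same $\psi$ works for all edges, because $S_n$ acts transitively on them and $K$ is invariant. To define the model outside $K$, extend $\psi$ and $\phi$ by Tietze's theorem and average $\phi$ over $S_n$. ∎

**Arbitrary targets at a fixed accuracy.** Theorem 1 also describes the approximation error of targets that are not tame. Let $\Omega$ be compact. Let $\mathrm{Err}_w(G)$ be the infimal uniform error of order-$j$ models of width $w$. Let $\mathrm{Dist}_r(G)$ be the uniform distance from $G$ to the targets with $\rho_j\le r$. For every integer $r\ge0$,
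$$\mathrm{Err}_{2r+3jd+4}(G)\le\mathrm{Dist}_r(G)\le\mathrm{Err}_r(G).$$
The first inequality is Theorem 1 applied to nearby targets. For the second, Lipschitz decoders are dense, and a model of width $r$ with a Lipschitz decoder has density at most $r$.

The next proposition, proved in the supplementary material, shows that the form of Theorem 1 cannot be improved.

**Proposition 1.**

1. *For every $r\ge1$ there are tame targets with $d=1$ and $\rho_1=r$, one with $w_1=r$ and one with $w_1\ge2r+1$.*
2. *For every even $d$ there is a tame target with $\rho_1\le2$ and $w_1\ge d/4$.*
3. *For every even $n$ there is a target with $k=2$ and $w_1\le9$ that requires width at least $n/2$ if the decoder is bilinear.*

## 5 Applications

### 5.1 Scores and two estimates

In this section $d_{\rm out}=1$, and asymptotic statements are for fixed $d$.

A pair is a *strict Delaunay edge* if some closed Euclidean ball has both points on its boundary and contains no other input point. A $d$-tuple is a *strict facet* if it spans a hyperplane that has all other points strictly on one side. Both conditions are open and semialgebraic.

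A *score* for either task is a semialgebraic target $G\ge0$ on $\mathcal C$ that does not depend on the order within an edge and is positive exactly when the condition holds. One example is the distance from $X$ to the complement of the open set where the condition holds. Our bounds apply to every score.

The upper estimate is elementary.

**Lemma 1.** *If $G_S(X)$ has at most $q$ distinct nonzero entries for every $X$, then $\dim G_S(\Omega)\le q$.*

*Proof.* The image lies in a finite union of linear subspaces of dimension at most $q$. ∎

The lower estimate switches faces on and off independently.

**Lemma 2.** *Let $G$ be a Delaunay score ($k=2$) or a facet score ($k=d$). Suppose some $d$-polytope with $s$ vertices has $m$ proper faces that are simplices with $k$ vertices, and $s+m\le n$. Then $w_j(G)\ge m/s^j$.*

*Proof.* Use the $s$ vertices as input points. Let $o$ be an interior point and let $c_f$ be the barycenter of the face $f$. For $u\in[-1,1]^m$, add the points
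$$c_f+\eta(1-u_f)(o-c_f).$$
Fix the remaining points in the interior. For small $\eta>0$ all points are distinct.

If $u_f=1$, an input point lies at $c_f$, so $G_f=0$. If $u_f=-1$, a hyperplane exposing $f$ contains no input points other than the vertices of $f$. In the facet case, $f$ is then strict. In the Delaunay case, a sufficiently large ball through the endpoints of $f$, centered on the outer side of the hyperplane, contains no other point. By compactness there is $c>0$ with $G_f\ge c$ whenever $u_f=-1$.

At most $s^j$ slots are formed by the vertices. If $ws^j\le m-1$, the Borsuk–Ulam theorem gives antipodal points on the boundary of $[-1,1]^m$ at which all their embeddings agree. These two points have $u_f=1$ and $u_f=-1$ for some $f$, so the error is at least $c/2$. ∎

### 5.2 Partitioning

Call a symmetric target with $k=2$ a *partition score* if, for every $X$ and every threshold $\theta$, the edges with $G_e(X)\ge\theta$ form disjoint cliques.

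**Proposition 2.** *Every partition score has $w_1(G)\le3d+6$.*

*Proof.* As $\theta$ decreases, each distinct value of $G_S(X)$ merges some clusters of $S$. There are thus at most $|S|-1$ values. Lemma 1 gives $\rho_1(G)\le1$, and Theorem 1 applies. ∎

### 5.3 Delaunay triangulations

**Proposition 3.** *A Delaunay score has $w_1(G)\le16$ if $d=2$, and $w_1(G)=\Theta(\sqrt n)$ if $d\ge4$.*

*Proof.* For $d=2$ the strict Delaunay graph is planar. It has at most $3|S|$ edges on $S$, so $\rho_1(G)\le3$.

In general $\dim G_S(\mathcal C)\le\min\{|S|^2,nd\}$, so $\rho_1(G)\le\sqrt{nd}$. For $d\ge4$, every pair of vertices of a cyclic polytope forms an edge [28]. Apply Lemma 2 with $s=\lfloor\sqrt n\rfloor$ and $m=\binom s2$. ∎

### 5.4 Convex hulls

**Theorem 4.** *Let $d\ge2$, $r=\lfloor d/2\rfloor$ and $1\le j\le d$. Every facet score satisfies*
$$w_j(G)=\Theta\big(n^{\max\{0,\,1-j/r\}}\big).$$
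*For $d=3$ one has $w_1(G)\le17$.*

*Proof.* Given $X$, perturb it into general position. Its strict facets remain facets, now of a simplicial polytope.

We use Seidel's counting argument [18]. Choose a generic height function on the dual simple polytope. At each dual vertex, either $d-r$ of the edges go up or $d-r$ go down. These edges span a face of which that vertex is the lowest or the highest point. This assigns to each facet an $r$-element subset of its vertices, and each subset is assigned at most twice.

It remains to count the $r$-sets contained in edges $e$ with $V(e)\subseteq S$. If $j\ge r$, each lies in a slot of $S$, so there are at most $\binom jr|S|$. Lemma 1 gives $\rho_j(G)\le2\binom jr$. For $d=3$ and $j=1$ this yields width $17$.

If $j<r$, all $j$-tuples in such an $r$-set belong to $S$. By Shearer's inequality [29], a family of $r$-tuples whose projections to any $j$ coordinates have size at most $|S|$ has at most $|S|^{r/j}$ members. Therefore
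$$\dim G_S(\mathcal C)\le\min\{nd,\,2|S|^{r/j}\}\le2(nd)^{1-j/r}|S|.$$
Theorem 1 now gives all the upper bounds.

A cyclic polytope with $s$ vertices has $\Theta(s^r)$ facets [28]. For $j<r$, Lemma 2 with $s$ a small constant multiple of $n^{1/r}$ gives the matching lower bound. For $j\ge r$, the width is at least $1$ because $G$ is not constant. ∎

### 5.5 Discussion

All three tasks of [19] admit node embeddings whose width does not grow with $n$. Its convex hull experiment takes place in the last dimension where this is true. For hulls in $\mathbb R^d$, bounded width is possible exactly when the embeddings have order at least $\lfloor d/2\rfloor$. So although high-order embeddings are unnecessary for universality, every order is needed for some task once the width is bounded.

The upper bounds have three limitations. They control the output width of the encoder, while hidden widths, weights and numerical precision may grow with $n$, $K$ and $1/\epsilon$. They assume that the elements of the set are distinct. They also prove existence only, and say nothing about training.

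## 6 Conclusion

The width needed for a set-to-hypergraph task is determined, up to a sharp factor $2$ and an additive term linear in the element dimension, by the degrees of freedom in its induced subhypergraphs. Natural next questions are the corresponding formula for multisets, the trade-off between width and precision, and the width of Delaunay edges in $\mathbb R^3$.

## Broader Impact

This work is theoretical. It may help in choosing embedding sizes for scientific and geometric prediction tasks, subject to the limitations in Section 5.5. We see no specific societal risk.

---

# Supplementary Material

## A Proofs

### A.1 The higher Blakers–Massey theorem

A map is *$N$-connected* if all its homotopy fibers are $(N-1)$-connected; in particular they are nonempty. An *$S$-cube* $\mathcal X$ is a diagram of spaces indexed by the subsets of a finite set $S$. It is *$N$-cartesian* if the first map below is $N$-connected, and *$N$-cocartesian* if the second is:
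$$\mathcal X(\emptyset)\to\operatorname*{holim}_{U\ne\emptyset}\mathcal X(U),\qquad \operatorname*{hocolim}_{U\ne S}\mathcal X(U)\to\mathcal X(S).$$
Both properties are preserved by objectwise homotopy equivalences of cubes.

**Theorem A1** (Goodwillie [6, Theorem 2.5]; see also [13]). *Let $S\ne\emptyset$. Suppose that for each nonempty $T\subseteq S$ the restriction of $\mathcal X$ to the subsets of $T$ is $\kappa(T)$-cocartesian, and that $\kappa$ is nondecreasing under inclusion. Then $\mathcal X$ is $N$-cartesian, where $N$ is the minimum of*
$$1-|S|+\sum_\alpha\kappa(T_\alpha)$$
*over all partitions $\{T_\alpha\}$ of $S$ into nonempty sets.*

### A.2 Tables of scores

We work in the setting of Theorem 3. Choose prototypes $M_1,\dots,M_m\in K$ such that every point of $K$ is at $\mu_V$-distance less than $\delta$ from one of them. Allowing repetitions, assume $m\ge\max_vD_v+2$.

Let $y\in Y_S$ be represented by $X\in K$, and let $\emptyset\ne R\subseteq S$. Say that $a\in[m]$ *fits $y$ on $R$* if
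$$\mu_R(X,\sigma M_a)<\delta\quad\text{for some }\sigma\in\Gamma.$$
This condition depends only on the image of $y$ in $Y_R$. It is open in $y$, and it is unchanged when $(y,R)$ is replaced by $(\tau y,\tau R)$ for $\tau\in\Gamma$. For every $y$, some index $a_*$ fits $y$ on all $R$ simultaneously.

A *table* is an element of $E_S=\mathbb R^{S\times[m]}$. We regard $E_T$ as a subspace of $E_S$ for $T\subseteq S$ by adding zero rows. The group acts on tables by permuting rows.

- A table is *correct on $T$ at $y$* if, for every nonempty $R\subseteq T$ and every position $(v,a)$ where it attains its maximum over $R\times[m]$, the index $a$ fits $y$ on $R$.
- Row $v$ is *crowded* if it attains its own maximum in at least $D_v+2$ columns.

For $T\subseteq S$, let $Z_T(y)\subseteq E_S$ consist of the tables that are correct on $T$ at $y$ and have no crowded row in $T$. These sets decrease as $T$ grows, and $Z_\emptyset(y)=E_S$. Under a small perturbation a set of maximizers can only shrink. Hence $\{(y,P):P\in Z_T(y)\}$ is open in $Y_S\times E_S$.

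Let $I^S=[0,1]^S$, and let $\partial_0I^S$ be the union of the faces $\{t_v=0\}$. Put $T(t)=\{v:t_v=1\}$. A continuous map $f$ from $I^S$ or $\partial_0I^S$ to $E_S$ is *$y$-admissible* if
$$f(t)\in Z_{T(t)}(y)\quad\text{for all }t\text{ in its domain}.$$

**Lemma A1.** *Let $S\ne\emptyset$, $y\in Y_S$ and $N=1+\sum_{v\in S}(D_v-1)$. For every $y$-admissible map on $\partial_0I^S$, the space of its $y$-admissible extensions to $I^S$ is $(N-1)$-connected.*

*Proof.* Consider the cube of inclusions $\mathcal Z(U)=Z_{S\setminus U}(y)$. Identify the nerve of the poset of subsets of $S$ with $I^S$, sending $U$ to the vertex whose zero coordinates are $U$.

Under this identification, the homotopy limit of $\mathcal Z$ over all $U$ is the space of admissible maps on $I^S$. It is homotopy equivalent to $\mathcal Z(\emptyset)$. The homotopy limit over nonempty $U$ is the space of admissible maps on $\partial_0I^S$, and restriction is a fibration [6, §1]. It therefore suffices to show that $\mathcal Z$ is $N$-cartesian.

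*Replacing the cube.* Let $C\subseteq E_S$ be the open set of tables that are correct on all of $S$ at $y$. Let $B_v$ be the closed set of tables whose row $v$ is crowded. Define
$$\mathcal X(U)=C\setminus\bigcup_{v\in S\setminus U}B_v\ \subseteq\ \mathcal Z(U).$$
We claim that this inclusion is a homotopy equivalence. For $s\in[0,1]$, let $H_s(P)$ be obtained from $P$ by adding $s(2\|P\|+1)$ to each entry $(u,a_*)$ with $u\in U$. Then $H_0$ is the identity, and:

- $H_s$ preserves $\mathcal Z(U)$, because rows outside $U$ do not change.
- $H_s$ preserves $C$, and hence $\mathcal X(U)$. Indeed, a maximizer of $H_s(P)$ on $R\times[m]$ either lies in column $a_*$ or was already a maximizer of $P$.
- $H_1$ maps $\mathcal Z(U)$ into $\mathcal X(U)$. If $R$ meets $U$, all maximizers lie in column $a_*$. Otherwise the condition on $R$ held already.

This proves the claim, so we may work with $\mathcal X$.

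*Estimating its faces.* Fix a nonempty $T\subseteq S$. The open sets $\mathcal X(T\setminus\{v\})$, $v\in T$, cover
$$\mathcal X(T)\setminus\bigcap_{v\in T}B_v,$$
and their intersections are the sets $\mathcal X(U)$ with $U\subsetneq T$. The homotopy colimit of the intersections of an open cover is weakly equivalent to the union [3].

Each $B_v$ is a finite union of polyhedral cones of codimension $D_v+1$, and different $B_v$ constrain different rows. Thus $\bigcap_{v\in T}B_v$ is a closed polyhedral set of codimension $c=\sum_{v\in T}(D_v+1)$. By general position, deleting such a set from an open subset of $E_S$ gives a $(c-1)$-connected inclusion. Theorem A1 therefore applies with
$$\kappa(T)=\sum_{v\in T}(D_v+1)-1.$$
A partition into $q\le|S|$ blocks gives
$$1-|S|+\sum_{v\in S}(D_v+1)-q\ \ge\ N.\qquad∎$$

### A.3 Continuous choices

The next lemma is a variant of known selection theorems [12, 22]. We include a proof of the form that we need.

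**Lemma A2.** *Let a finite group $H$ act freely on a compact metric space $Y$ with $\dim Y\le N$, and by linear isometries on a normed space $\mathcal E$. Let $O\subseteq Y\times\mathcal E$ be open and invariant, with nonempty $(N-1)$-connected fibers $O_y$. Then there is a continuous equivariant $f:Y\to\mathcal E$ with $f(y)\in O_y$ for all $y$.*

*Proof.* Assume first that $H$ is trivial. For each level $r=0,\dots,N$ we choose finitely many pairs $(U,A)$. The open sets $U$ of each level will cover $Y$, each $A\subset\mathcal E$ will be a compact polyhedron, and $\overline U\times A\subseteq O$. At level $0$, take the sets $A$ to be points.

For $r\ge1$ and $y\in Y$, let $A^-$ be the union of the sets $A'$ over all pairs $(U',A')$ of lower levels with $y\in\overline{U'}$. This is a compact polyhedron in $O_y$. Its $(r-1)$-skeleton contracts in $O_y$, and the contraction can be taken piecewise linear because $O_y$ is open. Let $A$ be the union of $A^-$ and the image of the contraction. By cellular approximation, every map $\mathbb S^{r-1}\to A^-$ is null-homotopic in $A$.

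Choose an open $U\ni y$ with $\overline U\times A\subseteq O$ that avoids all lower-level sets $\overline{U'}$ not containing $y$. A finite subcover completes level $r$.

Since $\dim Y\le N$, there is a finite open cover $(W_a)$ that refines all these covers and whose nerve has dimension at most $N$. For each $r$-simplex $\tau$ of the nerve, choose a level-$r$ pair $(U_\tau,A_\tau)$ with $\bigcap_{a\in\tau}W_a\subseteq U_\tau$. If $\tau'$ is a proper face of $\tau$, then $U_{\tau'}$ meets $U_\tau$, so $A_{\tau'}\subseteq A_\tau^-$. We can therefore map the nerve to $\mathcal E$, one skeleton at a time, sending each $\tau$ into $A_\tau$.

A partition of unity subordinate to $(W_a)$ sends each $y$ into a simplex $\tau$ with $y\in U_\tau$. The composition of these two maps is the required $f$.

For general $H$, take a finite partition of unity $\chi_1,\dots,\chi_q$ on $Y$ such that each support is disjoint from its nontrivial translates. Define linear maps $\Lambda_y:\mathcal E^q\to\mathcal E$ by
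$$\Lambda_y(e_1,\dots,e_q)=\sum_a\sum_{\sigma\in H}\chi_a(\sigma^{-1}y)\,\sigma e_a.$$
They depend continuously on $y$ and satisfy $\Lambda_{\sigma y}=\sigma\Lambda_y$. If $\chi_a(y)>0$, the $a$-th block of $\Lambda_y$ is $\chi_a(y)$ times the identity, so $\Lambda_y$ has a bounded right inverse.

Consequently $\Lambda_y^{-1}(O_y)\cong O_y\times\ker\Lambda_y$ is $(N-1)$-connected and depends only on the orbit $[y]$. These sets are the fibers of an open subset of $(Y/H)\times\mathcal E^q$. Moreover $\dim Y/H\le N$, since $Y/H$ is a finite union of closed sets homeomorphic to subsets of $Y$. The first case gives a section $g$, and $f(y)=\Lambda_yg([y])$ is as required. ∎

### A.4 Proof of Theorem 3

By induction on $|S|$, we construct continuous maps $P^S:Y_S\times I^S\to E_S$ such that:

- (a) $P^S(y,t)=P^{S\setminus\{v\}}(y,t)$ whenever $t_v=0$, where the arguments on the right are projected to $Y_{S\setminus\{v\}}\times I^{S\setminus\{v\}}$;
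- (b) $P^S(y,\cdot)$ is $y$-admissible;
- (c) $P^{\sigma S}(\sigma y,\sigma t)=\sigma P^S(y,t)$ for all $\sigma\in\Gamma$.

Let $Y_\emptyset$ be a point and $P^\emptyset=0$. Suppose the maps exist for all smaller sizes, and choose one set $S$ from each orbit of the next size. Let $\Gamma_S$ be its setwise stabilizer.

Rule (a) prescribes a map $b_y:\partial_0I^S\to E_S$. The prescriptions agree where faces meet, by (a) for smaller sets. The map $b_y$ is $y$-admissible by (b), because membership in $Z_T(y)$ involves only the rows in $T$ and the image of $y$ in $Y_T$. It depends continuously on $y$, and it is $\Gamma_S$-equivariant by (c). Extend it to $I^S$, without regard to admissibility, by
$$\bar b_y(t)=b_y\big(t-(\min_vt_v)\mathbf 1\big).$$

Let $\mathcal E$ be the Banach space of continuous maps $I^S\to E_S$ that vanish on $\partial_0I^S$. The group $\Gamma_S$ acts on it by $(\sigma f)(t)=\sigma f(\sigma^{-1}t)$. Define
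$$O=\{(y,f)\in Y_S\times\mathcal E:\ \bar b_y+f\text{ is }y\text{-admissible}\}.$$
This set is invariant. It is open, since admissibility imposes an open condition on each of the finitely many compact faces $\{t_v=1\text{ for }v\in T\}$. By Lemma A1 its fibers are $(N-1)$-connected, where $N=1+\sum_{v\in S}(D_v-1)\ge\dim Y_S$.

By condition 2, the kernel of the action of $\Gamma_S$ on $Y_S$ acts trivially on $\mathcal E$, and the quotient group acts freely on $Y_S$. Lemma A2 gives a continuous equivariant section $y\mapsto f_y$. Put $P^S(y,\cdot)=\bar b_y+f_y$. Define $P^{\sigma S}$ by (c); this is unambiguous by equivariance under $\Gamma_S$. The induction is complete.

Now let $P(X)=P^V([X],\mathbf 1)$, where $[X]$ is the class of $X$ in $Y_V$. This table is continuous and equivariant in $X$, is correct on $V$, and has no crowded row.

Let $p$ be its row $v$, and let $\theta$ be the $(D_v+2)$-th largest entry of $p$, counted with multiplicity. Put $q=(p-\theta\mathbf 1)_+$. This vector has at most $D_v+1$ nonzero entries, and it is nonzero because the row is not crowded. Define
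$$h_v(X)=\big(\max_ap_a,\ q/\|q\|_1\big).$$
The second component lies in the $D_v$-skeleton of the simplex on $[m]$. Placing the vertices on the moment curve embeds this skeleton in $\mathbb R^{2D_v+1}$. Using the same embedding throughout each orbit, we obtain continuous equivariant maps into $\mathbb R^{2D_v+2}$, with images in polyhedra of dimension $D_v+1$.

The value $h_v(X)$ determines the maximum of row $v$ and the columns that attain it. If $h_v(X)=h_v(X')$ for all $v\in S$, then $P(X)$ and $P(X')$ have a common maximizer $(v,a)$ on $S\times[m]$. By correctness, $a$ fits both $[X]$ and $[X']$ on $S$. This is (2) with $M=M_a$. ∎

### A.5 Proof of Proposition 1

For $d=1$, each orbit in $\mathcal C$ contains exactly one increasing vector. A continuous map on a set of increasing vectors therefore extends uniquely to a target on the orbit of that set.

**Part 1.** Take $k=1$. If $G_i(X)$ lists the $r$ smallest elements of $X\in\mathcal C$ in order, then $\rho_1=w_1=r$.

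For the second target, let $n=2r+2$. Place a $(2r+2)$-simplex in the open cone of increasing vectors, and let $L$ be its $r$-skeleton. On the orbit of $L$, let every $G_i(X)$ be the sorted vector $X$. Each $G_S(\Omega)$ is homeomorphic to $L$, so $\rho_1=r$.

By the van Kampen–Flores theorem [11], every continuous map $L\to\mathbb R^{2r}$ identifies two points in disjoint faces. The distance between such points is bounded below by a positive constant. Hence $w_1\ge2r+1$.

**Part 2.** Take $n=5$, $k=2$ and $G_{il}(X)=\|x_i-x_l\|_2^2$ on $\mathcal C$. Then $\rho_1\le\max_{s\le5}\binom s2/s=2$.

Identify $\mathbb R^d$ with $\mathbb C^{d/2}$ and let $\omega$ be a primitive fifth root of unity. For $z\in\mathbb S^{d-1}$, put $X(z)=(\omega^iz)_{i\in\mathbb Z_5}$. Subtracting the mean from the five vectors $\phi_i(X(z))$ gives a $\mathbb Z_5$-equivariant map from $\mathbb S^{d-1}$ to a representation of dimension $4w$. The action on this representation is free away from zero.

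If $4w<d$, the map has a zero, since an equivariant map between spheres with free $\mathbb Z_5$-actions cannot lower dimension [11]. At that zero, $F_{01}=F_{02}$. But $G_{01}-G_{02}$ is a nonzero constant on this family, so the error is bounded below.

**Part 3.** Let $d=1$ and $n=2m$. Embed $\mathbb{RP}^{m-1}=\mathbb S^{m-1}/\pm$ in the cone of increasing vectors. At the point representing $\pm z$, put $\tilde z=(z,z)\in\mathbb R^n$ and $G_{il}=\tilde z_i\tilde z_l$. Theorem 2 with $r=1$ gives $w_1\le9$.

Suppose $F_{il}=\phi_i^TW\phi_l$ has width $w$ and error less than $1/m$. Let the rows of $A(z)$ and $B(z)$ be the first $m$ and the last $m$ embeddings, respectively. Then $AWB^T$ approximates $zz^T$ entrywise, so
$$|z^TAWB^Tz-1|<\|z\|_1^2/m\le1.$$
Thus $A(z)^Tz\ne0$. Since $A(-z)=A(z)$, the map $z\mapsto A(z)^Tz$ from $\mathbb S^{m-1}$ to $\mathbb R^w$ is odd and has no zero. The Borsuk–Ulam theorem gives $w\ge m=n/2$. ∎
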